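# The Number of Gaussians Needed by a Bayes Optimal Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Gaussians must be fitted to each class before the Bayes optimal hyperplane of the fitted model classifies the data well. The mixtures are fitted by maximum likelihood, as Tong and Koller proposed, and we assume only that the data lie in a ball of radius $R$ and are linearly separable with margin $\gamma$. The direction of the hyperplane and its threshold behave very differently. If the threshold is refitted to the data, some mixture size $k\le K$ gives error $O(R^2/(\gamma^2\log K))$ in every dimension. This is tight: error $\epsilon$ takes $\exp(\Theta(R^2/(\gamma^2\epsilon)))$ components, down to exponentially small $\epsilon$. If the threshold is taken from the model, the error can remain at least $1/16$ for every $k$ up to a tower of twos of height $\Omega(R^2/\gamma^2)$.

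## Introduction

A restricted Bayes optimal classifier (Tong & Koller 2000) is built in two steps. One first estimates a density for each class, and then chooses the hyperplane with the least error under that estimate. With Parzen Windows of vanishing width, Tong and Koller recover the maximal margin hyperplane. Its expected error after $n$ examples is $O(\rho^2/n)$ in any dimension, where $\rho=R/\gamma$ (Vapnik 1998).

Their second classifier uses $k$ spherical Gaussians per class, with $k$ chosen by cross validation, and is supported by experiments alone. The likelihood of one class knows nothing about the other, so it may spend all its components on irrelevant features. Does a margin still guarantee a good hyperplane, and how large must $k$ be?

We know of no earlier bound for this question. The closest positive results partition a distribution on the unit ball into $k$ parts whose average covariance has Frobenius norm $O(1/\sqrt{\log k})$ (Jain, Sah, & Sawhney 2023, improving Boedihardjo, Strohmer, & Vershynin 2024). Eldan (2020) trades entropy against covariance in a similar way. Those decompositions are designed for the purpose, whereas ours is dictated by the likelihood. Li and Barron (2000) bound the likelihood lost by using only $k$ components, but not the classification error. Mixtures with a shared covariance have long been used for classification (Hastie & Tibshirani 1996).

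The first part of the paper shows that the likelihood cannot neglect a linear feature for long. For some $k\le K$, the direction of the Bayes optimal hyperplane admits error $O(\rho^2/\log K)$.

The second part gives lower bounds. This rate is tight, so in the worst case $K$ Gaussians fitted to unlimited data are worth about $\log K$ examples given to a Support Vector Machine. With the model's own threshold, even a tower of Gaussians can fail.

## General Framework

Let $P$ be a distribution on $\mathbb R^d\times\{0,1\}$, with class priors $\pi_0,\pi_1>0$ and class-conditional distributions $P_0,P_1$. It may be a population or the empirical distribution of a training set.

**Definition 1** *$P$ is $\rho$-separable if its features lie in a ball of radius $R$, some hyperplane $h^*$ has each class on its own side at distance at least $\gamma$, and $R/\gamma\le\rho$.*

For each class $i$ we maximize $E_{P_i}\ln q_i(X)$ over the mixtures
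$$q_i=\sum_{j=1}^k m_{ij}\,N(\mu_{ij},\sigma_i^2I).$$
We consider $k\le K$ and assume that neither class is supported on $K$ or fewer points, so the maximum is attained. The estimated Bayes error of a hyperplane is
$$\sum_{i,j}\pi_im_{ij}\,\Phi(-\zeta_{ij}/\sigma_i).$$
Here $\Phi$ is the standard normal distribution function, and $\zeta_{ij}$ is the distance from $\mu_{ij}$ to the hyperplane, counted as negative on the wrong side. The two constant classifiers count as hyperplanes at infinity.

**Definition 2** *Let $h_k$ minimize the estimated Bayes error for maximum likelihood fits with $k$ components. Let $\mathit{error}(h)$ be the error of $h$ under $P$. The* refitted error *$\mathit{error}^{\parallel}(h)$ is the infimum of the errors of hyperplanes with the same oriented normal as $h$.*

Refitting is a one-dimensional search over thresholds. Our results hold however ties among fits and hyperplanes are broken. The letters $c$ and $C$ denote positive absolute constants.

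## Likelihood and the Direction of the Hyperplane

**Theorem 3** *If $P$ is $\rho$-separable and $K\ge4$, then some power of two $k\le K$ satisfies*
$$\mathit{error}^{\parallel}(h_k)\le C\rho^2/\ln K .$$

The idea is an energy increment, as in the weak regularity lemma (Frieze & Kannan 1999). If many points lie far from their component means in a common direction, then splitting every component in that direction improves the fit. A suitable potential can fall by at most $R^2$ in total, so this cannot happen at every doubling of $k$.

### Fitting one class

Let $X$ have the distribution of one class. A *$k$-code* consists of points $\mu_1,\dots,\mu_k$ and a random index $J$ jointly distributed with $X$. Its distortion is $D=E\|X-\mu_J\|^2$, and its information is $I=I(X;J)$.

For a mixture $q$ with these means, weights $m$ and variance $\sigma^2$, Jensen's inequality gives the usual EM bound (Neal & Hinton 1998):
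$$E\ln q(X)\ \ge\ -\frac d2\ln(2\pi\sigma^2)-\frac{D}{2\sigma^2}-I-\mathrm{KL}(\mathrm{law}(J)\,\|\,m).\tag{1}$$
Equality holds when $J$ is drawn from the posterior given $X$. A maximum likelihood fit and its posterior therefore maximize the right side jointly. Discarding components of weight zero, we get
$$m_j=\Pr(J=j),\qquad \mu_j=E[X\mid J=j],\qquad d\sigma^2=D.$$
Substituting into (1) shows that the fitted code attains
$$V_k=\inf_{k\text{-codes}}D\,e^{2I/d}.$$
This is our potential. It is nonincreasing in $k$, and $D\le V_k\le V_1\le R^2$.

We also need a sampling estimate of the kind used by Li and Barron (2000). Take any mixture of Gaussians of variance $s^2$ whose means lie in the ball, and draw $k$ means independently from its mixing distribution. At a point of the ball, each unnormalized Gaussian takes a value in $[\kappa,1]$, where $\kappa=e^{-2R^2/s^2}$. Their average has variance at most $1/k$, and $|\ln''|\le\kappa^{-2}$ on this interval. By Taylor's theorem, some draw loses at most
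$$\frac1{2k\kappa^2}\tag{2}$$
in expected log-likelihood.

**Lemma 4** *For $k\ge2$, the fitted variance satisfies $\sigma^2\le20R^2/\ln k$.*

*Proof.* Scale and translate so that the ball is the unit ball. Then $\sigma\le1$. Put $s^2=\sigma^2/2$, so that $\kappa=e^{-4/\sigma^2}$. The fitted density is a mixture of Gaussians of variance $s^2$ with random mean $\theta=\mu_J+sZ$, where $Z$ is standard normal.

Let $\bar\theta$ be the projection of $\theta$ onto the ball. For $x$ in the ball, write
$$a=e^{-\|x-\theta\|^2/\sigma^2},\qquad \bar a=e^{-\|x-\bar\theta\|^2/\sigma^2}\in[\kappa,1].$$
Since $\|x-\theta\|^2\ge\|x-\bar\theta\|^2+\|\theta-\bar\theta\|^2$, we always have $a\le\bar a$. We have $a\le\bar a/2$ when $\|\theta\|\ge2$. That event has probability at least $\Phi(-2/s)\ge\kappa^2$, because $\Phi(-t)\ge e^{-t^2}$ for $t\ge2$. Hence
$$\ln E\bar a-\ln Ea\ \ge\ E\bar a-Ea\ \ge\ \kappa^3/2 .$$
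Projecting the means thus gains at least $\kappa^3/2$, and returning to $k$ components loses at most (2). Optimality forces $k\le\kappa^{-5}=e^{20/\sigma^2}$. ∎

**Lemma 5** *For every unit vector $w$ and every $t>0$, the fitted code satisfies*
$$t^2\Pr\big(w\cdot(X-\mu_J)\ge t\big)\le2\sigma^2+2(V_k-V_{2k}).$$

*Proof.* Let $B$ be the indicator of the event and $p$ its probability. Consider the $2k$-code with index $(J,B)$ and points $\mu_J+Btw$. Its distortion is at most $D-t^2p$, and its information is at most $I+H(B)\le I+1$. Since $1/d=\sigma^2/D$,
$$V_{2k}\le V_k\,e^{-g/D},\qquad g=t^2p-2\sigma^2\le D .$$
If $g\le0$ we are done. Otherwise $V_k-V_{2k}\ge V_k\,g/(2D)\ge g/2$. ∎

### Combining the two classes

*Proof of Theorem 3.* Let $T=\lfloor\frac12\log_2K\rfloor$. By telescoping, some $k=2^j$ with $T\le j<2T$ has
$$\sum_i\pi_i\big(V_k(P_i)-V_{2k}(P_i)\big)\le R^2/T .$$
Put $\sigma=\max(\sigma_0,\sigma_1)$. Lemma 4 gives $\sigma^2\le29R^2/T$.

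Each $\mu_{ij}$ is an average of points of class $i$. So $h^*$ has estimated error at most $\Phi(-\gamma/\sigma)$, and hence so does $h_k$. Call a component *exposed* if it has $\zeta_{ij}<\gamma\sigma_i/(2\sigma)$ for $h_k$. Since $\Phi(-t)e^{t^2/2}$ is decreasing, the exposed components have total weight at most
$$\frac{\Phi(-\gamma/\sigma)}{\Phi(-\gamma/(2\sigma))}\le e^{-3\gamma^2/(8\sigma^2)}\le\frac{3\sigma^2}{\gamma^2}.\tag{3}$$

Move $h_k$ by $\gamma/4$ toward the class with the larger variance. Every unexposed mean is now on its correct side, at distance at least $\gamma/4$. A point assigned to such a mean is misclassified only if its residual $X-\mu_J$ reaches $\gamma/4$ in the direction of the other class. By Lemma 5, the total error is at most
$$\frac{3\sigma^2}{\gamma^2}+\frac{16}{\gamma^2}\Big(2\sigma^2+\frac{2R^2}{T}\Big)\le \frac{C\rho^2}{\ln K}.\qquad∎$$

If both fitted variances are replaced by the larger one before the hyperplane is chosen, the same proof works without moving it.

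### Holding σ fixed

The dependence on the target error improves greatly if the likelihood is not allowed to choose the variance.

**Theorem 6** *Let $P$ be $\rho$-separable and $0<\epsilon<1$. Hold both variances at $\sigma^2=\gamma^2/(8\ln(15/\epsilon))$, and fit only the weights and means. Then for every $k\ge(15/\epsilon)^{32\rho^2+1}$, the Bayes optimal hyperplane has error at most $\epsilon$.*

*Proof.* The fitted means are still conditional means. By (2), passing from $k$ to $2k$ components gains at most $e^{4R^2/\sigma^2}/(2k)<\epsilon/2$.

By (1), the split in Lemma 5 with $t=\gamma/2$ gains at least
$$p\ln(15/\epsilon)-H(B)\ \ge\ p\ln(15/\epsilon)-p\ln(e/p).$$
This would be at least $\epsilon/2$ if $p\ge\epsilon/2$. So $p<\epsilon/2$ in both classes and all directions. Unexposed means have margin at least $\gamma/2$, and by (3) the exposed weight is at most $(\epsilon/15)^3$. ∎

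## k-Means and Lower Bounds

We return to fitted variances. Write $\mathrm{tow}(x)$ for a tower of twos of height $\lfloor x\rfloor$. Both theorems hold for all sufficiently large $\rho$.

**Theorem 7** *There is a $\rho$-separable $P$ with $\mathit{error}(h_k)\ge1/16$ for every $k\le\mathrm{tow}(c\rho^2)$.*

**Theorem 8** *For $2\le K\le\exp(e^{c\rho^2})$, there is a $\rho$-separable $P$ with*
$$\mathit{error}^{\parallel}(h_k)\ge c\min(1,\rho^2/\ln K)\qquad\text{for every }k\le K.$$

By Theorems 3 and 8, the least $K$ that guarantees refitted error $\epsilon$ for some $k\le K$ is $\exp(\Theta(\rho^2/\epsilon))$, throughout the range $e^{-c\rho^2}\le\epsilon\le c$.

The intuition is as follows. In high dimension the fit becomes $k$-means, and the normal of $h_k$ becomes the maximal margin direction between the two sets of centers. Optimal centers are not nested: a center near the boundary can appear at one value of $k$ and vanish at a larger one. Class 1 can therefore tilt the hyperplane, at each $k$, toward a feature of class 0 that its centers do not represent.

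### Reduction to k-means

Let $D_k(Q)$ be the optimal $k$-means cost of $Q$. Let $Q_0,Q_1$ be finitely supported in $\mathbb R^{d_0}$, with disjoint convex hulls and more than $K$ atoms each.

Define $P$ in dimension $d=d_0+N$, with equal priors. Class 0 is $(X,0)$ with $X\sim Q_0$. Class 1 is $(X,\xi)$ with $X\sim Q_1$, where $\xi$ is independent and uniform on the $N$ new coordinate vectors.

**Lemma 9** *Fix $k\le K$. Every sequence $N\to\infty$ has a subsequence for which there are optimal $k$-means center sets $S_0,S_1$ of $Q_0,Q_1$ with the following property. Let $z$ be the shortest vector from $\mathrm{conv}\,S_0$ to $\mathrm{conv}\,S_1$, and let $x$ be an atom of $Q_0$. For large $N$ in the subsequence:*

*(a) If $z\cdot x>\max_{\mu\in S_0}z\cdot\mu+\|z\|^2\sqrt{D_k(Q_0)}$, then $h_k$ misclassifies $x$.*

*(b) If $z\cdot x>z\cdot o$ for an atom $o$ of $Q_1$, then every hyperplane with the normal of $h_k$ misclassifies either $x$ or all the points $(o,\xi)$.*

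*Proof.* Every code has $I\le\ln k$, so $e^{2I/d}\to1$ uniformly. In class 1,
$$m_j\|E[\xi\mid J=j]\|^2=\frac1{m_j}\sum_{f}\Pr(J=j,\ \xi=f)^2\le\frac1N,\tag{4}$$
so the new coordinates contribute $1-o(1)$ to the distortion. In each class, the fitted distortion in the first $d_0$ coordinates therefore tends to $D_k(Q_i)$.

Pass to a subsequence on which the weights and these coordinates of the means converge. The limiting means are optimal centers. All limiting weights are positive, since fewer than $k$ centers cannot attain $D_k(Q_i)$. By (4), the remaining part of each mean tends to zero. Also $\sqrt d\,\sigma_i\to\tau_i$, where $\tau_0^2=D_k(Q_0)>0$ and $\tau_1\ge1$.

For a hyperplane put $M=\min_{ij}\zeta_{ij}/(\sqrt d\,\sigma_i)$. Its estimated error lies between a fixed positive multiple of $\Phi(-\sqrt d\,M)$ and $\Phi(-\sqrt d\,M)$ itself. A suitable hyperplane normal to $z$ has $M\to\|z\|/(\tau_0+\tau_1)$, so $h_k$ does at least as well in the limit.

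This forces the unit normal of $h_k$ to tend to $z/\|z\|$, the only direction that separates the hulls by $\|z\|$. It also forces the distance from $h_k$ to $\mathrm{conv}\,S_0$ to tend to $\|z\|\tau_0/(\tau_0+\tau_1)\le\|z\|\tau_0$. Both claims follow. ∎

It thus suffices to verify these strict inequalities for all optimal $S_0,S_1$ and all $k\le K$. One large $N$ then serves for every $k$. Since $z$ depends continuously on the centers, we may also verify them in a limit of center sets.

### Steering the hyperplane

From now on $\gamma$ is a small parameter. Our examples have margin at least $\gamma/2$ and radius at most $23$, so we may take $\gamma=46/\rho$. Fix a unit vector $e_0$, and call $x\cdot e_0$ the *height* of $x$.

**Lemma 10** *Fix $A\ge1$, put $\beta=A\gamma$, and let $\gamma$ be sufficiently small. Let $K\le\mathrm{tow}(c/\beta^2)$. Let $v_*,v_0,v_1,\dots$ be orthogonal to $e_0$, of norm at most one, with $v_0=\dots=v_5$.*

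*After adding new coordinates, there are distributions $Q_1^\eta$ on a fixed finite set of more than $K$ points, all of norm at most $2$ and height at least $\gamma$, such that as $\eta\to0$:*

- *The mass of the atom $o=4\gamma(e_0+\beta v_*)$ tends to one.*
- *Suppose $2\le k\le K$ and $2^j\le k<2^{j+1}$. For any limit $S_1$ of optimal center sets, the point of $\mathrm{conv}\,S_1$ nearest the origin has the form*
$$z=z_0(e_0+\beta v)+z',\qquad z_0\ge\gamma,\quad\|z\|\le3\gamma .$$
*Here $z'$ lies in the new coordinates, and $v$ is a convex combination of $v_{j-1},v_j,v_*$ with weight at most $16\beta^2$ on $v_*$.*

*Proof.* **A switch.** In the plane, put unit masses at $(1,\pm\sqrt\alpha)$ and $(0,\pm\sqrt\alpha)$, where $\frac12<\alpha<\frac34$. Suppose one center is fixed at the origin. An extra center that serves a set $S$ saves $\|\sum_{x\in S}x\|^2/|S|$ in cost.

The right side of the rectangle saves $2$, and each horizontal side saves $\frac12+2\alpha<2$. The other sets save
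$$1+\alpha,\quad \alpha,\quad \tfrac12,\quad 0,\quad \tfrac{4+\alpha}3,\quad \tfrac{1+\alpha}3,\quad\text{or}\quad 1,$$
all less than $\frac12+2\alpha$.

One extra center therefore goes to $(1,0)$, and we call the switch *open*. Two extra centers go to $(\frac12,\pm\sqrt\alpha)$, because $1+4\alpha>2+\alpha$, and we call the switch *closed*. The savings from four successive centers are
$$2,\quad4\alpha-1,\quad\tfrac12,\quad\tfrac12 .$$
By choosing $\alpha$ and scaling the masses, we can make the first two savings any decreasing pair in $(1,2)$. The last two are then below $\frac12$.

**The atoms.** Atoms of level $\ell$ have mass proportional to $\eta^\ell$, before normalization. Level 0 is $o$. Level 1 is the single atom $2\gamma(e_0+\beta v_5)$. The other levels use three kinds of parts.

- *Spares* are atoms $o\pm u$, with a new unit coordinate vector $u$ for every two spares of a level.
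- A *switch pair of index $j$* has a *target* $s=t(e_0+\beta v_j)$, where $\gamma\le t\le2\gamma$. It is attached to two spares $o\pm u$ of the preceding level. It consists of the two images of a switch under
$$(x,y)\mapsto o+x(s-o)\pm(u+xp+yp').$$
The vectors $p,p'$ are orthogonal and lie in new coordinates, with $\|p'\|^2=\|p\|^2+\|s-o\|^2=1/400$. Each map is thus a similarity of ratio $1/20$. The two switches may have different $\alpha$ and masses.
- A *stop of index $j$* is attached in the same way, but consists only of the two images of $(1,0)$.

If both switches of a pair are open, or both atoms of a stop carry centers, then the target is the midpoint of two centers. We regard the atom of level 1 as a stop that is its own target.

Level 2 consists of 30 spares. Put $j_2=5$ and $j_\ell=j_{\ell-1}+2^{j_{\ell-1}-3}$. Each level $\ell\ge3$ has a switch pair for every $j_{\ell-1}<j\le j_\ell$, one stop of index $j_\ell$, and some spares.

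The switch targets of a level share one height. It equals the height of the preceding stop divided by $1+3\beta^2$. The stop of the level is lower again by the same factor. Heights remain at least $\gamma$ for $\Omega(1/\beta^2)$ levels, and $j_\ell$ grows as a tower in $\ell$.

**The schedule.** Starting with centers on all atoms of lower levels, we want centers to be added at level $\ell\ge3$ in this order.

1. For each $j$ in turn, place centers on spares until there are $2^j$ centers in all. Open both switches of pair $j$. Then close both switches of pair $j-1$, if it belongs to this level.
2. Place centers on the two atoms of the stop. Then close pair $j_\ell$.
3. Give every switch its third and fourth centers.

Step 1 defines the number of spares. There are at least $2^{j_\ell-1}-4$, which is enough to attach the parts of the next level to distinct spares. The level ends with
$$n_\ell=2^{j_\ell}+8+4(j_\ell-j_{\ell-1})<2^{j_\ell+1}$$
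centers, one on each atom of level at most $\ell$.

Choose the masses and switch parameters so that the savings in steps 1 and 2 strictly decrease within $(\eta^\ell,2\eta^\ell)$. The savings in step 3 are then smaller than all of these. Give the spares of level 2 distinct masses.

We check that optimal solutions follow this schedule. Suppose $k$ is at least the number of atoms below level $\ell$, and at most the number through level $\ell$. The optimal cost is $O(\eta^\ell)$. In the limit, every atom of lower level therefore carries a center, and the extra centers minimize the cost of level $\ell$ given those.

The nearest fixed center to a spare of level $\ell$ is $o$. The nearest to an attached atom is the spare it is attached to. An extra center useful to an attached atom lies within $3/20$ of that spare, so it is useless to other attachments and to the spares of level $\ell$.

A center shared by spares of masses $m_x$ saves at most $\sum m_x^2/\sum m_x$, because their displacements from $o$ are unit vectors with nonpositive inner products. The masses are distinct, so it would save more on the heaviest spare alone.

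The problem therefore separates into individual spares, switches and stop atoms. Each has nonincreasing successive savings, so the optimum takes the largest savings first, as scheduled.

**The nearest point.** A *block* is a pair of spares with whatever is attached to it. The atoms of levels 0 and 1, and any unpaired spare, are blocks by themselves. Different blocks use disjoint new coordinates. Call a block *current* if its index is $j-1$ or $j$. The atom of level 1 counts as current when $j\le6$.

Among the pairs that have been fully opened and the stops that have been fully occupied, take the most recent. Let $s$ be its target and $t$ its height. The schedule gives three facts.

- The point $s$ lies in $\mathrm{conv}\,S_1$.
- Every target of a current block has height at least $t/(1+3\beta^2)$.
- Every center outside the current blocks has height at least $(1+3\beta^2)t$.

For the last fact, the only centers needing a check belong to switches whose target also has height $t$. Outside the current blocks these switches are untouched or closed, so their centers have height at least $(4\gamma+t)/2\ge 3t/2$.

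Write $z$ as a convex combination of centers, and let $z_0\ge\gamma$ be its height. Every center $\mu$ with positive weight has $z\cdot\mu=\|z\|^2$. Suppose a block that is not current has positive weight, and let $\bar\mu$ be the weighted average of its centers.

In that block's own coordinates, $z$ is a positive multiple of $\bar\mu$. In the original coordinates, every center is its height times $e_0+\beta v$ for some $\|v\|\le1$. Hence
$$\|z\|^2=z\cdot\bar\mu\ \ge\ z_0t(1+3\beta^2)(1-\beta^2)\ >\ z_0t(1+\beta^2)\ \ge\ z\cdot s\ \ge\ \|z\|^2,$$
a contradiction.

In the original coordinates, then, $z$ is a convex combination of current targets and of $o$. If $o$ has weight $\omega$, then
$$t(1-3\beta^2)+2\gamma\omega\le z_0\le\|z\|\le\|s\|\le t(1+\beta^2)\le3\gamma .$$
Thus $\omega\le4\beta^2$, and the weight of $v_*$ in $v$ is $4\gamma\omega/z_0\le16\beta^2$. ∎

### The model's own threshold

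**Lemma 11** *Suppose a distribution consists of two halves of equal mass, each inside a ball of radius $r$, and the halves are more than $7r$ apart. For $k\ge2$, no cluster of an optimal partition meets both halves.*

*Proof.* The optimal cost is at most $r^2$. Each half therefore has an atom within $\sqrt2\,r$ of a center. So every atom is within $(2+\sqrt2)r<3.5r$ of its own center. ∎

*Proof of Theorem 7.* Let $Q_0$ be the law of
$$\delta\sum_{l=1}^{n}10^{-l}\chi_lf_l,\qquad n=\lceil\log_2K\rceil+10 .$$
The $\chi_l$ are independent random signs, and the $f_l$ are orthonormal and orthogonal to $e_0$.

Applying Lemma 11 recursively shows that each optimal cluster is obtained by fixing an initial segment of the signs. Splitting a cluster with $l$ fixed signs saves $\delta^22^{-l}100^{-l-1}$, which decreases with $l$. So for $2^j\le k<2^{j+1}$, every cluster fixes $j$ or $j+1$ signs. Every center is then orthogonal to $f_l$ for $l\ge j+2$, and $\sqrt{D_k(Q_0)}\le\delta10^{-j}$.

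Apply Lemma 10 with $A=10^{10}$, $v_*=f_1$ and $v_j=f_{\max(j,5)+3}$. As $\delta,\eta\to0$, the shortest vector between the hulls approaches the vector $z$ of that lemma. For fixed $z$, all terms of Lemma 9(a) are proportional to $\delta$. It therefore suffices to check (a) for this limiting $z$.

For $k\ge2$, take any atom $x$ whose signs along $v_*$, $v_{j-1}$ and $v_j$ are positive. These atoms make up at least $1/8$ of class 0. No center exceeds $x$ along $v_*$, and all centers vanish along $v_{j-1}$ and $v_j$. So for every $\mu\in S_0$,
$$z\cdot(x-\mu)\ \ge\ \tfrac12z_0\beta\,\delta10^{-j-8}\ \ge\ 50\gamma^2\delta10^{-j}\ >\ \|z\|^2\sqrt{D_k(Q_0)} .$$
For $k=1$ the limit is $z=o$, and (a) holds whenever $\chi_1=1$.

Choose $\delta$ and $\eta$ small, and then $N$ large. The error is at least $\frac12\cdot\frac18$ for all $k\le K$. ∎

### Refitted thresholds

To defeat every threshold, class 0 must hide a displacement of order $\gamma$ from its centers. A tree can do this for about $1/\gamma^2$ doublings of $k$.

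Give every non-root node $\nu$ of a complete binary tree of depth $T$ its own coordinate vector $f_\nu$. A *cell* is the uniform distribution on the points
$$2a\sum_{\nu\in\text{path}}f_\nu\ \pm\ ae_0,$$
over all root-to-leaf paths and both signs. Call a cluster *balanced* if it has equal mass of the two signs.

**Lemma 12** *For $k\le2^T$, every cluster in an optimal $k$-means partition of a cell is balanced.*

*Proof.* Choose $j<T$ with $2^j\le k\le2^{j+1}$. An optimal partition maximizes the sum, over its clusters, of mass times squared norm of the mean.

Take a cluster of mass $m$, with mass $m_\nu$ below node $\nu$. Let $b$ be its signed mass and $b_\nu$ its signed mass below $\nu$. It contributes
$$4a^2\sum_{l=1}^Tt_l+\frac{a^2b^2}{m},\qquad t_l=\frac1m\sum_{\mathrm{depth}(\nu)=l}m_\nu^2 .$$
Define deficits $\Delta_l=m-t_l$ for $l\le j$ and $\Delta_l=2^{-l}-t_l$ for $l>j$. They are nonnegative, and $\Delta_0=0$. Summed over the $k$ clusters, the first term is a constant minus $4a^2$ times the total deficit.

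Each whole subtree is balanced, so $b_\nu^2\le m_\nu(2^{-j-1}-m_\nu)$ at depth $j+1$. Expanding $b^2$ over the nodes of depth $j$ gives
$$b^2\le2\sum_{\mathrm{depth}(\nu)=j+1}b_\nu^2+\sum_{\substack{\nu\ne\nu'\\ \text{of depth }j}}m_\nu m_{\nu'}\le m(2\Delta_{j+1}+\Delta_j).$$
The objective is thus at most the constant minus $2a^2$ times the total deficit. A partition into $k$ subtrees rooted at depths $j$ and $j+1$ has no deficit. Hence every optimal partition has no deficit, and $b=0$ in each of its clusters. ∎

*Proof of Theorem 8.* Put $a=10\gamma$ and $\beta=40\gamma$. Choose an integer $L=\Theta(1/\gamma^2)$ so that a cell of depth $7L$ lies within distance $0.01$ of its origin. Let $M=2^L$ and $G=\lfloor(\log_2K)/L\rfloor+6$. The hypothesis on $K$ ensures $G\le M$.

**Class 0.** Take orthonormal vectors $y,u_1,\dots,u_G$ orthogonal to $e_0$. The distribution $Q_0$ has three parts.

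- An atom of mass $1/2$ lies at the origin.
- A *hub* of mass $1/4$ lies at $x_0=20y-11\gamma e_0$.
- There are $G$ groups of cells. Group $g$ has $M^{g-1}$ cells, each of mass $m_g$. Each cell is translated to its *site* $x_0+\frac12u_g+f$, and has its own unit coordinate vector $f$ and its own tree coordinates.

Groups $2,\dots,G$ share a mass of $10^{-4}$ equally. The single cell of group 1 has the remainder. The upper half of each cell has height $-\gamma$, and the lower half has height $-21\gamma$.

**Optimal clusters.** For $k\ge2$, the origin is a cluster by itself, by Lemma 11. Now let $k\ge3$. Call the hub or a site *served* if a center lies within $0.1$ of it.

The hub and the first site are served. Indeed, centers at these two points and the origin cost less than $2\cdot10^{-4}$, whereas leaving either unserved costs more than $10^{-3}$.

A served cell is a union of clusters. Its atoms use centers within $0.12$ of its site. An atom of another cell is more than $1.28$ from such a center, but less than $1.23$ from the center serving the hub. The hub also prefers that center.

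If a site of group $g$ is unserved, then every cluster has mass at least $m_g/1000$. To see this, move the center of a cluster of mass $m$, other than the origin, to that site. This saves at least $0.008\,m_g$ and costs at most $6m$.

Call a group *hidden* if its cells are unions of balanced clusters. We claim that group $g\le G-5$ is hidden for
$$M^{g+1}\le k\le M^{g+4},$$
and that group 1 is hidden for all $3\le k\le M^5$.

For $g\ge2$, an unserved site in group $g$ would give $k\le1000/m_g\le10^7M^g<M^{g+1}$. So in the stated ranges all sites of group $g$ are served. Some site of group $g+5$ is unserved, since there are $M^{g+4}\ge k$ of them and one center is at the origin. Each cell of group $g$ therefore contains at most $1000\,m_g/m_{g+5}\le M^7$ clusters. These partition the cell optimally, and Lemma 12 proves the claim.

**Steering.** For $gL\le j<(g+1)L$, set
$$I_j=\{\max(1,g-2),\ \max(1,g-1)\},\qquad v_j=\tfrac12\sum_{g'\in I_j}u_{g'} .$$
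Apply Lemma 10 with these vectors and $v_*=y$.

Let $2\le k\le K$ and $2^j\le k<2^{j+1}$. If $k\ge3$, all groups in $I_{j-1}\cup I_j$ are hidden. The group $g^*=\max(1,g-2)$ belongs to both sets. For a point $x$ in the coordinates of class 0,
$$z\cdot x/z_0=x\cdot e_0+\beta\,v\cdot x .$$
On atoms and centers, the $y$ coordinate contributes between $0$ and $320\beta^3<\gamma$ to the right side. The $u$ coordinates contribute at most $\beta/4=10\gamma$, and they contribute only for the groups in $I_{j-1}\cup I_j$.

Clusters meeting those groups have centers of height $-11\gamma$. This also holds for $k=2$, when everything except the origin is one cluster. All other centers, apart from the origin, have height at most $-\gamma$. Thus $z\cdot\mu\le0$ on $S_0$. Since $0\in S_0$, the vector $z$ is the shortest vector between the two hulls.

An upper atom $x$ of group $g^*$ satisfies
$$z\cdot x/z_0\ \ge\ -\gamma+10\gamma(1-16\beta^2)\ >\ 4\gamma(1+\beta^2)\ \ge\ z\cdot o/z_0 .$$
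By Lemma 9(b), every threshold misclassifies either half of group $g^*$ or most of class 1.

For $k=1$ we have $z=o-\bar x$, where $\bar x$ is the mean of $Q_0$. Here $\bar x\cdot o=4\gamma(400\gamma-5.5\gamma)>\|o\|^2$, so $z\cdot o<0$. Lemma 9(b) then applies to the atom at the origin.

Choose $\eta$ small and then $N$ large. For every $k\le K$, the refitted error is $\Omega(1/G)=\Omega(\min(1,\rho^2/\ln K))$. ∎

## Conclusions and future work

We have determined how many Gaussians are needed before the Bayes optimal hyperplane points in a useful direction. The answer, $\exp(\Theta(\rho^2/\epsilon))$, does not depend on the dimension, even though the model may be badly misspecified. It puts a price on the effort that a generative model spends on irrelevant features. Other comparisons of generative and discriminative learning have studied sample size for a fixed model (Ng & Jordan 2002), or limits on learning the classes separately (Long, Servedio, & Simon 2007). The price here is paid with unlimited data and exact optimization.

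The model's threshold is far less reliable than its direction. Separate variances pull the hyperplane toward the tighter class, as they do for two Gaussians (Anderson & Bahadur 1962). Theorem 7 shows that a tower of components need not correct this. Refitting the threshold or equalizing the variances restores a single exponential. Holding the variance fixed makes the number of components polynomial in $1/\epsilon$ for fixed $\rho$.

Several questions remain. We have not proved any dimension-free upper bound for the unmodified classifier, or that Theorem 3 is tight beyond doubly exponential $K$. Our results concern global maxima of the likelihood, whereas EM finds local ones. Finally, our lower bounds use very high dimensions and very uneven weights, and it would be useful to know which conditions on the data rule them out.
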